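\documentclass[preprint,12pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innerp}[2]{\left\langle#1,\,#2\right\rangle}

\begin{document}
\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
  \let\@oddfoot\@empty\let\@evenfoot\@empty}
\makeatother

\begin{frontmatter}

\title{A Single-Variation Proof of the Critical-Point Theorem for Numerical-Scheme Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A flow map can be learned by minimizing the squared residual of a one-step numerical scheme. This loss need not be convex. Fang and Tsai nevertheless proved that its $C^1$ critical points have zero residual, provided the Jacobian of the scheme in the new state is invertible. Their proof derives an adjoint recurrence with a terminal condition and solves it backward in time.

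We give a shorter proof that tests criticality against a single variation. If the residual is not identically zero, a bump placed after the last time at which it is nonzero changes the loss to first order. No adjoint equation and no induction are needed. The argument applies to every finite sampling measure, and it extends to schemes that are only Lipschitz in the old state.

We also give a direct proof of the second theorem of Fang and Tsai, on stiffness-uniform error propagation. An energy inequality for the difference of two trajectories replaces the analysis of the linearized flow. It halves the amplification rate obtained in the original proof. The energy error is bounded linearly in the number of steps on a longer window.
\end{abstract}

\begin{keyword}
Hamiltonian systems \sep flow maps \sep residual minimization \sep critical points \sep error propagation
\end{keyword}

\end{frontmatter}

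\section{Introduction}

A one-step integrator for a Hamiltonian system
\[
  \dot p=-\nabla_qH(p,q),\qquad \dot q=\nabla_pH(p,q),\qquad u=(p,q)\in\R^{2d},
\]
advances the state by a step $h>0$ through a relation $Q(u_{n+1},u_n)=0$. Fang and Tsai \cite{FT} use this relation to learn an approximation $\Phi(u,t)$ of the exact flow $\phi_t(u)$. They minimize the mean square of $Q(\Phi(u,t+h),\Phi(u,t))$ over initial states $u$ and times $t\in[0,T]$.

For nonlinear $Q$, such a loss might have critical points that do not satisfy the scheme. The main theorem of \cite{FT}, Theorem~2.1 there, excludes them when $Q$ has an invertible Jacobian in its first argument. A second result, Theorem~2.5 there, bounds the error of an iterated learned map for oscillatory Hamiltonians, with constants that do not depend on the stiff frequencies. This paper gives simpler, self-contained proofs of both.

The critical-point question has a long history. Amat and Pedregal \cite{AP} studied residual minimization for ordinary differential equations. For a finite sequence of states, Judd and Smith \cite{JS} showed that local minima of the summed squared one-step mismatches are trajectories. Gonzalez et al.\ \cite[Proposition~3]{GWSL} exclude other critical points by observing that the residual Jacobian is triangular with unit diagonal. Discretized Hamilton--Jacobi equations are treated in \cite{ETM,BET}; for time-dependent problems, \cite[Section~4]{BET} uses a backward recurrence for the residual. Esteve-Yag\"ue, Tsai, and Osher \cite[Section~2.1]{ETO} describe the two general routes to such results: solve the linearized equation for a dense set of data, or prove uniqueness for the adjoint problem. The only earlier proof we know for the continuous-in-time scheme residual is that of \cite[Appendix~A]{FT}, which takes the second route.

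\paragraph{Our approach}
The value $\Phi(u,s)$ enters the loss at most twice: as the new state in the residual at time $s-h$, and as the old state in the residual at time $s$. Let $\tau$ be the supremum of the times at which the residual is nonzero. For $s>\tau$ the second occurrence has no first-order effect, because a square is stationary where it vanishes. Since $h>0$, we can choose $s>\tau$ so that the residual at $s-h$ is still nonzero. Perturbing $\Phi$ near that point lowers the loss.

This paper contributes the following.
\begin{enumerate}
\item \emph{A single-variation proof of the critical-point theorem.} The proof covers \cite[Theorem~2.1]{FT} in full and, with no extra step, arbitrary finite sampling measures (Section~\ref{sec:critical}).
\item \emph{Descent without differentiability in the old state.} The same variation works when the coefficients of the adjoint recurrence need not exist (Proposition~\ref{prop:lipschitz}).
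\item \emph{A direct proof of the stiffness-uniform bound.} We obtain all conclusions of \cite[Theorem~2.5]{FT}, with explicit constants and a stronger energy estimate (Section~\ref{sec:stiff}).
\end{enumerate}

\paragraph{Why is the proof simpler?}
Both proofs of the critical-point theorem start from the chain rule. The proof in \cite{FT} then shifts the time variable in one integral and applies the fundamental lemma of the calculus of variations on two time ranges. This produces a terminal condition and an adjoint recurrence. An induction over intervals of length $h$ follows, and continuity supplies the remaining times. We replace these steps by the choice of one point and one bump function. In particular, the fundamental lemma is not invoked.

The ingredients are classical. Both proofs rest on the triangular structure in time. Our choice of $\tau$ imitates the familiar device of examining the last nonzero entry of a vector in a triangular system, and the bump is the one used in textbook proofs of the fundamental lemma. The simplification comes from locating $\tau$ \emph{before} choosing the variation, so that the coupling between time levels never has to be resolved.

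\section{Residual losses and the error of learned flow maps}\label{sec:results}

\subsection{The loss and its first variation}

Let $\Omega\subset\R^{2d}$ be open, let $h,T>0$, and put $D:=\Omega\times[0,T]$. Let $\mu$ be a finite Borel measure on $D$. Its support $K$ consists of the points all of whose neighborhoods in $D$ have positive measure, and $\mu(D\setminus K)=0$. For $Q\in C^1(\R^{2d}\times\R^{2d};\R^{2d})$ and $\Phi\in C^1(\Omega\times[0,T+h];\R^{2d})$, define
\begin{equation}\label{eq:loss}
  R_h[\Phi](u,t):=Q\bigl(\Phi(u,t+h),\Phi(u,t)\bigr),
  \qquad
  \mathcal R[\Phi]:=\frac12\int_D\norm{R_h[\Phi]}^2\,d\mu .
\end{equation}
As in \cite{FT}, a map with $\Phi(u,0)=u$ is called \emph{critical} if $\delta\mathcal R[\Phi](\psi)=0$ for all $C^1$ variations with $\psi(u,0)=0$. We only use smooth variations with compact support in $\Omega\times[0,T+h]$.

Write $w:=R_h[\Phi]$. Let $A(u,t)$ and $B(u,t)$ be the partial Jacobians $\partial_1Q$ and $\partial_2Q$ at $(\Phi(u,t+h),\Phi(u,t))$. All three are continuous on $D$, and the chain rule gives
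\begin{equation}\label{eq:variation}
  \delta\mathcal R[\Phi](\psi)
  =\int_K\innerp{w(u,t)}{A(u,t)\,\psi(u,t+h)+B(u,t)\,\psi(u,t)}d\mu(u,t).
\end{equation}
Differentiation under the integral is valid because $Q$ is $C^1$ and $\psi$ alters the integrand only on a compact set.

\subsection{Critical points have zero residual}\label{sec:critical}

\begin{thm}[Critical points satisfy the scheme]\label{thm:critical}
Let $\Phi$ be a critical point of \eqref{eq:loss}, and suppose that $A(u,t)$ is invertible for all $(u,t)\in K$. Then $R_h[\Phi]=0$ at every point of $K$. Consequently $\mathcal R[\Phi]=0$, and $\Phi$ minimizes $\mathcal R$ globally.
\end{thm}

In \cite[Theorem~2.1]{FT}, one has $T\ge h$ and $d\mu=\gamma(t)\,dt\,d\rho(u)$, where $\rho$ is a probability measure of full support on $\Omega$ and $\gamma$ is continuous and positive on $[0,T]$. Then $K=D$, so Theorem~\ref{thm:critical} gives $R_h[\Phi](u,t)=0$ for all $u\in\Omega$ and $t\in[0,T]$. This is their full statement.

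The proof is in~\ref{app:critical}. It constructs a variation that vanishes for $t\le\tau$, whereas $w$ vanishes on $K$ for $t>\tau$. The term containing $B$ then drops out of \eqref{eq:variation}, and the remaining term is positive.

\paragraph{Relation to the finite-dimensional argument}
For finitely many states, invertibility of a triangular Jacobian settles the question at once \cite{GWSL,BET}. For the measure used in \cite{FT}, each chain of points $(u,s),(u,s+h),(u,s+2h),\ldots$ is a null set, so criticality along a chain must first be obtained by localization. One could instead solve the linearized recurrence $A\psi(u,t+h)+B\psi(u,t)=w$ forward in time. Its coefficients are only continuous, however, so its solution would have to be approximated by admissible variations. The proof given here needs neither reduction.

\paragraph{Examples of sampling measures}
Theorem~\ref{thm:critical} includes fixed collocation grids and measures carried by energy surfaces. Weighted losses are included by replacing $Q$ with $WQ$ for an invertible matrix $W$. In general the residual need not vanish outside $K$. For example, let $Q(v,u)=v-u$ and let $\mu$ be concentrated on $t=0$. Then $\Phi(u,t)=u+t(t-h)\xi$ has zero loss for every vector $\xi$, while its residual is $2ht\xi$.

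\paragraph{The derivative in the old state is unnecessary}
Since $B$ drops out of the proof, its existence can be dispensed with.

\begin{prop}[Descent for Lipschitz schemes]\label{prop:lipschitz}
Assume only that $Q$ is locally Lipschitz, that $\partial_1Q$ exists and is continuous, and that $\Phi$ is continuous. If $A$ is invertible on $K$ and $0<\mathcal R[\Phi]<\infty$, then there are a smooth compactly supported $\psi$ with $\psi(\cdot,0)=0$ and a number $\kappa>0$ such that
\[
  \mathcal R[\Phi+\varepsilon\psi]=\mathcal R[\Phi]+\kappa\varepsilon+o(\varepsilon)
  \qquad\text{as }\varepsilon\to0.
\]
\end{prop}

This applies to $Q(v,u)=(v-\Psi_h(u))/h$ for every locally Lipschitz update map $\Psi_h$, such as Velocity Verlet with a locally Lipschitz force. For monotone schemes on finite grids, Lipschitz residuals were treated in \cite{BET} by generalized differentials.

\subsection{Error propagation independent of the stiff frequencies}\label{sec:stiff}

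Let $U\in C^2(\R^d)$ and $\Lambda=\operatorname{diag}(\omega_1,\ldots,\omega_d)$ with $\omega_j\ge0$. Let $\phi_t$ be the flow of
\[
  H(p,q)=\tfrac12\norm{p}^2+\tfrac12\norm{\Lambda q}^2+U(q),
  \qquad \dot p=-\Lambda^2q-\nabla U(q),\quad \dot q=p .
\]
With $\tilde\omega_j:=\max\{\omega_j,1\}$ and $\tilde\Lambda:=\operatorname{diag}(\tilde\omega_1,\ldots,\tilde\omega_d)$, the energy-balanced norm of \cite{FT} is given by
\[
  \norm{(a,b)}_W^2:=\norm{a}^2+\|\tilde\Lambda b\|^2 .
\]
Fix a step $\Delta t>0$ and a learned map $\Phi_{\Delta t}$. The following two hypotheses are those of \cite{FT}.

\begin{assumption}[Bounds on an energy band]\label{ass:band}
For given $H_0$ and $\Delta H>0$, a frequency-independent constant $c>0$ satisfies
\[
  \norm{p}+\norm{\Lambda q}+\norm{\nabla U(q)}+\|\nabla^2U(q)\|\le c
  \quad\text{on }\ \mathcal E:=\{u:|H(u)-H_0|\le2\Delta H\}.
\]
\end{assumption}

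Solutions that start in $\mathcal E$ stay there by conservation of $H$. They exist for all time because $\norm{\dot q}=\norm{p}\le c$.

\begin{assumption}[One-step accuracy]\label{ass:local}
For all $u\in\mathcal E$, we have $\norm{\Phi_{\Delta t}(u)-\phi_{\Delta t}(u)}_W\le\delta^*$.
\end{assumption}

Starting from $\tilde u_0=u_0$ with $H(u_0)=H_0$, set $u_{n+1}=\phi_{\Delta t}(u_n)$ and $\tilde u_{n+1}=\Phi_{\Delta t}(\tilde u_n)$.

\begin{thm}[Frequency-independent error bounds]\label{thm:stiff}
Under Assumptions~\ref{ass:band} and~\ref{ass:local}, put
\[
  M:=\frac{1+c}{2},\qquad E_0:=\frac{\Delta H}{c},\qquad C:=M\Delta t,\qquad
  G_n:=\sum_{k=0}^{n-1}e^{kC}=\frac{e^{nC}-1}{e^C-1}.
\]
Whenever $n\delta^*\le E_0$,
\begin{equation}\label{eq:energy}
  |H(\tilde u_n)-H(u_n)|\le c\,n\,\delta^*\le c\,G_n\delta^* .
\end{equation}
If $G_N\delta^*\le E_0$, then every $n\le N$ satisfies \eqref{eq:energy} and
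\begin{equation}\label{eq:trajectory}
  \norm{\tilde u_n-u_n}_W\le G_n\delta^*,
  \qquad
  |\tilde u_{n,q_j}-u_{n,q_j}|\le\tilde\omega_j^{-1}G_n\delta^* .
\end{equation}
If in addition $NC\le c_0$, then $G_n\le e^{c_0}n$, so all three errors are $\mathcal O(n\delta^*)$.
\end{thm}

This contains \cite[Theorem~2.5]{FT}, with $C_H=c$ in the notation used there. The original proof gives the rate $M=1+c$, and it gives linear growth of the energy error only while $nC$ stays bounded.

That proof rescales the variational equation, computes the rotation generated by its stiff part, and applies variation of constants. The proof in~\ref{app:stiff} differentiates the squared distance between two solutions instead, and the stiff terms cancel. The norm and the comparison of $\tilde\Lambda^2$ with $\Lambda^2$ come from \cite{FT}. The differential inequality and the accumulation of local errors are standard techniques \cite[Sections~I.10 and~II.3]{HNW}, as is telescoping a conserved energy \cite[Section~IX.8]{HLW}.

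\section{Conclusion}

One localized variation suffices to show that critical points of a one-step residual loss satisfy the scheme. The proof uses continuity, invertibility in the new state, and the fact that the residual looks a positive time ahead on a bounded interval. The stiffness-uniform error bound follows from a Lipschitz estimate for the truncated energy and one differential inequality.

The limitations noted in \cite{FT} remain. Theorem~\ref{thm:critical} concerns variations in function space, and the bump need not be tangent to a given family of neural networks. Theorem~\ref{thm:stiff} still allows the trajectory error to grow exponentially, at a rate independent of the frequencies.

\appendix

\section{Proof of the critical-point theorem}\label{app:critical}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Suppose that $w$ is nonzero somewhere on $K$, and let
\[
  \tau:=\sup\{t:(u,t)\in K\text{ and }w(u,t)\ne0\text{ for some }u\}\in[0,T].
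\]
Choose $z_0=(u_0,t_0)\in K$ with $w(z_0)\ne0$ and $t_0>\tau-h$, and put $\xi:=A(z_0)^{-1}w(z_0)$. The continuous function $\innerp{w}{A\xi}$ equals $\norm{w(z_0)}^2>0$ at $z_0$. It is therefore positive on $V\cap D$ for some open ball $V\subset\Omega\times(\tau-h,\infty)$ centered at $z_0$. Take $\eta\in C_c^\infty(V)$ with $\eta\ge0$ and $\eta(z_0)>0$, and set
\[
  \psi(u,t):=\eta(u,t-h)\,\xi .
\]
Then $\psi=0$ for $t\le\tau$. In particular $\psi(\cdot,0)=0$, so $\psi$ is admissible. Since $w=0$ at the points of $K$ with $t>\tau$, the term containing $B$ in \eqref{eq:variation} vanishes throughout $K$. Hence
\begin{equation}\label{eq:positive}
  \delta\mathcal R[\Phi](\psi)=\int_K\eta\innerp{w}{A\xi}d\mu>0,
\end{equation}
because the integrand is continuous, nonnegative, and positive at the point $z_0$ of the support of $\mu$. This contradicts criticality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
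Since $\mathcal R[\Phi]>0$, the residual is nonzero somewhere on $K$. The construction of $\psi$ above used only the continuity of $w$ and $A$ and the invertibility of $A(z_0)$. Take the same $\psi$, and let $\kappa>0$ be the integral in \eqref{eq:positive}.

At each $(u,t)\in K$, the function $\varepsilon\mapsto\frac12\norm{R_h[\Phi+\varepsilon\psi](u,t)}^2$ has derivative $\eta\innerp{w}{A\xi}$ at $\varepsilon=0$. For $t\le\tau$ this holds because only the first argument of $Q$ moves. For $t>\tau$ it holds because $w(u,t)=0$, so that the function is $\mathcal O(\varepsilon^2)$ by the Lipschitz property. The difference quotients vanish outside a fixed compact set, and on that set they are uniformly bounded for $0<|\varepsilon|\le1$. Dominated convergence gives the expansion.
\end{proof}

\section{Proof of the frequency-independent error bounds}\label{app:stiff}

\begin{proof}[Proof of Theorem~\ref{thm:stiff}]
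\emph{Step 1: the energy error.}
For $(p,q)\in\mathcal E$ and any $(a,b)\in\R^{2d}$, Assumption~\ref{ass:band} gives
\[
  |\innerp{\nabla H(p,q)}{(a,b)}|
  \le\norm{p}\norm{a}+\norm{\Lambda q}\norm{\Lambda b}+\norm{\nabla U(q)}\norm{b}
  \le c\norm{(a,b)}_W .
\]
Let $g:=\min\{|H-H_0|,\,2\Delta H\}$. The increments of $g$ are no larger in modulus than those of $H$, and $g$ is constant on the open complement of $\mathcal E$. For any $u,v\in\R^{2d}$, the function $s\mapsto g(u+s(v-u))$ is thus Lipschitz on $[0,1]$, with derivative bounded in modulus by $c\norm{v-u}_W$ almost everywhere. Integration yields
\begin{equation}\label{eq:g}
  |g(v)-g(u)|\le c\norm{v-u}_W .
\end{equation}
If $\tilde u_n\in\mathcal E$, then \eqref{eq:g}, Assumption~\ref{ass:local}, and conservation of $H$ give
\[
  g(\tilde u_{n+1})\le g(\phi_{\Delta t}(\tilde u_n))+c\delta^*=g(\tilde u_n)+c\delta^* .
\]
Any point with $g<2\Delta H$ lies in $\mathcal E$ and has $g=|H-H_0|$. Since $g(\tilde u_0)=0$ and $cE_0=\Delta H$, induction shows that $\tilde u_n\in\mathcal E$ and $|H(\tilde u_n)-H_0|\le cn\delta^*$ whenever $n\delta^*\le E_0$. Because $H(u_n)=H_0$ and $n\le G_n$, this proves \eqref{eq:energy}. It covers all $n\le N$ when $G_N\delta^*\le E_0$.

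\emph{Step 2: the trajectory error.}
The bound $\norm{\tilde u_n-u_n}_W\le G_n\delta^*$ holds for $n=0$. Assume it for some $n<N$, and write
\[
  (p,q):=\phi_t(u_n),\qquad y(t)=(a,b):=\phi_t(\tilde u_n)-\phi_t(u_n),\qquad 0\le t\le\Delta t .
\]
We have $g(p,q)=0$. As long as $\norm{y}_W<2E_0$, inequality \eqref{eq:g} therefore places the segment from $(p,q)$ to $(p+a,q+b)$ in $\mathcal E$, and so $\norm{\nabla U(q+b)-\nabla U(q)}\le c\norm{b}$. The diagonal entries of $\tilde\Lambda^2-\Lambda^2$ lie in $[0,1]$. The equations of motion then give
\begin{align*}
  \frac{d}{dt}\norm{y}_W^2
  &=2\innerp{a}{(\tilde\Lambda^2-\Lambda^2)b-\nabla U(q+b)+\nabla U(q)}\\
  &\le2(1+c)\norm{a}\norm{b}\le2M\norm{y}_W^2 .
\end{align*}
Initially $\norm{y}_W\le E_0$, and until $\norm{y}_W$ first reaches $2E_0$ we obtain
\[
  \norm{y(t)}_W\le e^{Mt}G_n\delta^*\le G_{n+1}\delta^*\le E_0 .
\]
By continuity the value $2E_0$ is never reached on $[0,\Delta t]$. Applying Assumption~\ref{ass:local} at $\tilde u_n\in\mathcal E$ closes the induction:
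\[
  \norm{\tilde u_{n+1}-u_{n+1}}_W\le\norm{y(\Delta t)}_W+\delta^*
  \le(e^CG_n+1)\delta^*=G_{n+1}\delta^* .
\]
The position bound in \eqref{eq:trajectory} follows from $\tilde\omega_j|b_j|\le\norm{(a,b)}_W$. Finally, if $NC\le c_0$, each of the $n$ terms of $G_n$ is at most $e^{c_0}$.
\end{proof}

\end{document}
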